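# A Complete Moment Method and Nearly Instance Optimal Identity Testing Against Arbitrary Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a known discrete distribution and let $\mathcal Q$ be any set of distributions on the same domain. How many samples are needed to distinguish $p$ from an unknown member of $\mathcal Q$, with error probability $\delta$? Valiant and Valiant answered this, instance by instance, when $\mathcal Q$ is the complement of a total variation ball and $\delta$ is constant. We answer it for every $p$, $\mathcal Q$ and $\delta$, up to an additive $\log(1/\delta)$ and a factor $O(\log R/\log\log R)$. Here $R$ is the smaller of the domain size and the largest likelihood ratio. The answer is the largest $n$ for which some prior on $\mathcal Q$ has all its central moment tensors of orders $\log(1/\delta),\dots,n$ in the unit balls of explicit mixed $\ell_1/\ell_2$ norms. We show that the factor $\log R/\log\log R$ is attained.

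The theorem covers every notion of distance, with no slack in the distance parameter. It also shows that bounding moments is a nearly complete method for proving lower bounds: when no prior has small moments, convex duality yields a tester. The usual second moment method, in contrast, can lose a power of the domain size.

**Key words.** Identity testing, instance optimal, method of moments, mixed norms, duality

**AMS subject classifications.** 68Q32, 62G10, 60E15

## 1. Introduction.

A city knows how taxi pickups are distributed over its street corners, and wants to learn whether a new subway line has changed this distribution. One analyst cares about total variation, another about how far the riders have moved, and a third about whether some neighborhood has become a hot spot. Each has a set $\mathcal Q$ of distributions to tell apart from the known distribution $p$. For each such set, one ordinarily has to invent a statistic, invent a hard instance, and hope that the two bounds meet. We show that a single kind of statistic and a single kind of lower bound always nearly meet.

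Let $\Omega$ be a finite or countable domain of size $d$, and let $\mathcal Q$ be a nonempty set of distributions on $\Omega$. A (randomized) tester has *error* $\delta$ if it accepts samples from $p$, and rejects samples from each $q\in\mathcal Q$, with probability at least $1-\delta$. Let $n^*_\delta(p,\mathcal Q)$ be the least sample size of such a tester.

A *prior* $\pi$ is a finitely supported probability distribution on $\mathcal Q$. Its $k$th *moment tensor* is
$$u_k(\pi)=\mathbb E_{q\sim\pi}\,(q-p)^{\otimes k}.$$
We measure these tensors as follows.

**Definition 1.** *For $v:\Omega^k\to\mathbb R$ and $J\subseteq[k]$, write $x_J=(x_i)_{i\in J}$ and*
$$\|v\|_J=\sum_{x_J}\Bigg(\sum_{x_{[k]\setminus J}}\frac{v(x)^2}{\prod_{i\notin J}p(x_i)}\Bigg)^{1/2},$$
*with $0/0=0$. For $m>0$, let*
$$\|u\|_{(m)}=\inf\Bigg\{\sum_{J\subseteq[k]}m^{(k+|J|)/2}\,\|v_J\|_J\;:\;u=\sum_{J\subseteq [k]}v_J\Bigg\}.$$

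**Definition 2.** *The moment threshold $M_\delta(p,\mathcal Q)$ is the supremum of the positive integers $n$ for which some prior $\pi$ satisfies*
$$\|u_k(\pi)\|_{(n/k)}\le1\qquad\text{for every integer }k\text{ with }\ln(1/\delta)\le k\le n .$$

For each $n$, this is a convex feasibility problem in $\pi$. Put
$$B=\sup_{q\in\mathcal Q,\;x\in\Omega}\frac{q(x)}{p(x)},\qquad R=\min\{d,B\},\qquad \Lambda=\frac{\ln(16R)}{\ln\ln(16R)}.$$

**Theorem 3.** *There are universal constants $c,C>0$ such that for every $p$, every $\mathcal Q$ and every $0<\delta\le1/3$,*
$$c\,M_\delta(p,\mathcal Q)\;\le\;n^*_\delta(p,\mathcal Q)+\ln(1/\delta)\;\le\;C\,\Lambda\,M_\delta(p,\mathcal Q).$$

The upper bound is vacuous if $R=\infty$. The term $\ln(1/\delta)$ can be dropped if some $q\in\mathcal Q$ is within total variation distance $0.99$ of $p$, since then $n^*_\delta=\Omega(\ln(1/\delta))$.

Taking $\mathcal Q=\{q:\mathrm{dist}(p,q)\ge\epsilon\}$ determines the complexity of identity testing within a factor $O(\log d/\log\log d)$, for every $p$ and every distance, with the same $\epsilon$ in both bounds. This includes earthmover distance over any metric and the distance induced by any class of distinguishers. The threshold is the value of a convex program, in general of exponential size, and we do not claim a closed form for it.

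The factor $\Lambda$ is the true worst-case gap between moments and samples.

**Theorem 4.** *For every integer $h\ge3$ there is a problem with $d=3\cdot2^h$ and $B=2^h$ such that $n^*_{1/3}>h/10$ and $M_{1/3}<16(\log_2h+1)$. In particular, $n^*_{1/3}=\Omega(\Lambda M_{1/3})$.*

Three examples explain the form of the definitions.

**Example 1.** For $k=1$, the norm is the least value of $\sqrt m\,(\sum_x v(x)^2/p(x))^{1/2}+m\|w\|_1$ over decompositions $q-p=v+w$. This is $O(1)$ exactly when $m\sum_x\min\{(q(x)-p(x))^2/p(x),\,|q(x)-p(x)|\}=O(1)$. The sum is the squared Hellinger distance, up to constants. Definition 1 thus extends to higher orders the quantity that governs testing against a single alternative.

**Example 2.** The second moment method uses only the term $J=\emptyset$, which is not enough. Let $p$ be uniform, and let $\mathcal Q$ consist of the uniform distributions on subsets of size $d^{1/3}$. By the birthday bound, $n^*_{1/3}=\Theta(d^{1/6})$. Two samples collide with probability $d^{-1/3}$ under any prior, and with probability $1/d$ under $p$. So for every prior, the likelihood ratio of just two samples has second moment at least $d^{1/3}$.

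**Example 3.** Confidence enters only through the lowest order that is constrained. Let $p$ be uniform with $d$ even, and give each pair of symbols the masses $(1\pm\epsilon)/d$ in random order. Then $\|u_k\|_\emptyset^2$ is the $k$th moment of $\epsilon^2$ times an average of $d/2$ random signs, and so is at most $(\epsilon^2\min\{1,\sqrt{2k/d}\})^k$. The $k$th constraint therefore holds for $n\le\max\{k,\sqrt{dk/2}\}/\epsilon^2$. At $k\approx\ln(1/\delta)$, this is the known high-confidence rate [6].

When no prior satisfies the constraints, duality supplies tensors of the following kind. Call $T:\Omega^k\to\mathbb R$ *$m$-bounded* if
$$\sigma_J(x_J)^2:=\mathbb E_{x_{[k]\setminus J}}\,T(x)^2\le m^{k+|J|}\qquad\text{for all }J\subseteq[k]\text{ and }x_J\in\Omega^J,\tag{1}$$
where the coordinates outside $J$ are independent draws from $p$. We view $T$ as a multilinear form, $T(v_1,\dots,v_k)=\sum_xT(x)\prod_iv_i(x_i)$, and write $e_x$ for the unit mass at $x$.

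> **A tester for arbitrary alternatives**
>
> The input is $N$ samples, tensors $T_k$ for $\ell\le k\le n$, and the envelope $\mu(x)=\sup_{q\in\mathcal Q}q(x)$. For each $k$:
>
> 1. Form $k$ disjoint batches of $s=\lfloor N/k\rfloor$ samples. Let $D_i$ be the empirical distribution of batch $i$, minus $p$.
> 2. Draw independent uniform $\xi_{i,x}\in(0,1)$, and set $w_i(x)=\min\{1/s,\ \mu(x)/\xi_{i,x}\}$. Let $\mathcal V_i=\{D_i\}\cup\{w_i(x)e_x:x\in\Omega\}$.
> 3. Let $U_k=\sup\{|T_k(v_1,\dots,v_k)|:v_i\in\mathcal V_i\}$.
>
> Reject if $U_k\ge\tau^k$ for some $k$, where $\tau=20^{-8}$. Otherwise accept.

The natural statistic is the unbiased estimate $T_k(D_1,\dots,D_k)$. Its mean under $q$, however, may come entirely from symbols too rare to be observed. Step 2 lets the tester replace any batch by one imagined observation. With this freedom, no bound on the variance under $q$ is needed.

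The lower bound uses a fact of independent interest: every identity testing problem survives dilution by the null. Write $q_t=p+t(q-p)$ and $\mathcal Q_t=\{q_t:q\in\mathcal Q\}$.

**Theorem 5.** *There is a universal constant $C$ such that for all $p$, $\mathcal Q$, $0<\delta\le1/3$ and $0<t\le1$,*
$$n^*_\delta(p,\mathcal Q_t)\le C\,t^{-2}\big(n^*_\delta(p,\mathcal Q)+\ln(1/\delta)\big).$$

The method is also complete for each hard prior separately.

**Corollary 6.** *There are universal constants $c,C>0$ with the following property. Suppose $d_{tv}(p^{\otimes N},\mathbb E_\pi q^{\otimes N})\le1/10$, and let $n=\lfloor cN/\Lambda\rfloor$.*

*(a) Some prior $\pi'\le2\pi$ has $\|u_k(\pi')\|_{(n/k)}\le1$ for all $1\le k\le n$.*

*(b) Suppose $\pi$ is uniform on an orbit of a finite group of permutations of $\Omega$ preserving $p$. Then one may take $\pi'=\pi$. If moreover $\mathbb E_\pi q^{\otimes(j-1)}=p^{\otimes(j-1)}$, then for every $N'\ge1$,*
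$$d_{tv}\big(p^{\otimes N'},\mathbb E_\pi q^{\otimes N'}\big)\le(C\Lambda N'/N)^{j/2}.$$

### 1.1. Related work.

Valiant and Valiant [19] characterized identity testing in total variation through a truncated $2/3$-norm of $p$, and asked whether instance optimality is possible in more general settings. They also used duality to show that two elementary inequalities prove every true inequality of a certain class. We seek the same kind of completeness for testing lower bounds.

Blais, Canonne and Gur [2] gave bounds in terms of the $\ell_1/\ell_2$ $K$-functional of $p$. Chhor and Carpentier [4] treated $\ell_t$ distances, and Dang, McKelvie, Valiant and Wang [5] optimized over additive statistics. Zhang [20] settles total variation at the exact distance and every confidence level, and surveys recent solutions for constant confidence. These results are more explicit than Theorem 3 and avoid its factor $\Lambda$. They concern distances that decompose over domain elements. For general classes of distinguishers, Bun, Desai and Ferreira Pinto [3] give bounds through Rademacher complexity and VC dimension.

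For convex $\mathcal Q$, the sample complexity is governed by Hellinger distance [13]. For other sets, the standard lower bound tool is the second moment method [10], whose expansion by degree underlies the low-degree method [12]. The geometry of general alternatives in the Gaussian shift model is studied in [1]. The closest general result we know is in [21], which compares the Hellinger affinity with the least second moment for an arbitrary set of Gaussian shifts. Example 2 shows that no such comparison holds for general discrete distributions.

Several of our tools are borrowed. Mixed norms of this kind appear in the theory of $U$-statistics of Giné, Latała and Zinn [9] and of Rzeszut and Wojciechowski [17]. Lemmas 8 and 9 are versions of estimates from that theory, proved here with the dependence on $k$ that we need. Controlling a polynomial by fixing some of its arguments is familiar from Kim and Vu [11]. The weights $w_i$ adapt priority sampling [7]. The proof of Theorem 5 is in the spirit of the tensorization of "less noisy" comparisons between channels [14].

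Theorem 3 also resembles the Kahn–Kalai theorems [8, 15], in which a moment obstruction locates a threshold up to a logarithm. We do not use those results.

### 1.2. Organization.

Section 2 establishes the properties of the norms. Section 3 analyzes the tester, and proves the upper bound of Theorem 3 and Corollary 6. Section 4 proves Theorem 5, the lower bound of Theorem 3, and Theorem 4. We do not optimize constants.

## 2. A family of tensor norms generalizing Hellinger distance.

We show that large moments yield bounded tensors, that small moments yield small total variation, and that bounded tensors are small on samples from $p$.

By Cauchy–Schwarz, $\|v\|_1\le\|v\|_J$, with equality for $J=[k]$. Hence
$$m^{k/2}\|u\|_1\le\|u\|_{(m)}\le m^k\|u\|_1\qquad(m\ge1).\tag{2}$$
Directly from the definition,
$$\|u\|_{(m')}\le(m'/m)^{k/2}\|u\|_{(m)}\qquad(m'\le m).\tag{3}$$
In particular, if $n$ is feasible in Definition 2, so is every smaller positive integer.

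### 2.1. Duality.

**Lemma 7.** *Let $1\le\ell\le n$, and let $\mathcal C$ be a nonempty convex set of priors. Suppose no $\pi\in\mathcal C$ has $\|u_k(\pi)\|_{(n/k)}\le1$ for all $\ell\le k\le n$. Then there are $(n/k)$-bounded tensors $T_k$ such that*
$$\mathbb E_{q\sim\pi}\max_{\ell\le k\le n}T_k(q-p,\dots,q-p)\ge1\qquad\text{for every }\pi\in\mathcal C .$$

*Proof.* Give $\bigoplus_{k=\ell}^n\ell_1(\Omega^k)$ the norm $\max_k\|\cdot\|_{(n/k)}$. The convex set $\{(u_k(\pi))_k:\pi\in\mathcal C\}$ misses the unit ball. By the Hahn–Banach theorem, some functional of norm one is at least $1$ on this set.

This functional is a convex combination of functionals $T_k$ on the summands, each of norm at most one. By (2), each $T_k$ is given by a bounded function on $\Omega^k$. A maximum is at least a convex combination, which gives the displayed inequality.

To check (1), fix $J$ and $y_J$, and put $v(x)=\mathbf 1[x_J=y_J]\,T_k(x)\prod_{i\notin J}p(x_i)$. Then $\langle T_k,v\rangle=\sigma_J(y_J)^2$ and $\|v\|_J=\sigma_J(y_J)$. Hence $\sigma_J(y_J)^2\le(n/k)^{(k+|J|)/2}\sigma_J(y_J)$. ∎

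### 2.2. Moments and total variation.

For an injection $\iota:[k]\to[N]$ and a tensor $v$ of order $k$, define a signed measure on $\Omega^N$ by
$$\iota_*v(x)=v(x_{\iota(1)},\dots,x_{\iota(k)})\prod_{a\notin\iota([k])}p(x_a).$$
Expanding the tensor power gives
$$\mathbb E_\pi\,q_t^{\otimes N}=p^{\otimes N}+\sum_{k=1}^Nt^k\,\Xi_k,\qquad \Xi_k=\frac1{k!}\sum_\iota\iota_*u_k(\pi).\tag{4}$$

**Lemma 8.** $\|\Xi_k\|_1\le(2e)^k\,\|u_k(\pi)\|_{(N/k)}$.

*Proof.* Let $\Pi v=v-(\sum_xv(x))p$ be the centering operator. Given a decomposition $u_k=\sum_Jv_J$ of finite cost, put $\bar v_J=\Pi^{\otimes k}v_J$. Since $\Pi(q-p)=q-p$, we also have $u_k=\sum_J\bar v_J$.

In a coordinate outside $J$, the operator $\Pi$ is an orthogonal projection of $\ell_2(1/p)$. In a coordinate in $J$, it at most doubles $\|\cdot\|_J$, by the triangle inequality. So $\|\bar v_J\|_J\le2^k\|v_J\|_J$.

Let $j=|J|$. Fix the restriction of $\iota$ to $J$, in one of at most $N^j$ ways, and fix the symbols $x_J$ in those positions. What remains of $\sum_\iota\iota_*\bar v_J$ is the signed measure $\sum_{\iota'}\iota'_*w$ on $\Omega^{N-j}$. Here $w=\bar v_J(x_J,\cdot)$, and $\iota'$ ranges over injections of $[k]\setminus J$ into the other positions.

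As $w$ is centered in each coordinate, terms with different images are orthogonal in $\ell_2(1/p^{\otimes(N-j)})$. At most $N^{k-j}(k-j)!\le(Nk)^{k-j}$ ordered pairs of injections have the same image. By Cauchy–Schwarz,
$$\Big\|\sum_{\iota'}\iota'_*w\Big\|_1\le(Nk)^{(k-j)/2}\,\|w\|_\emptyset .$$
Summing over the choices we fixed, and using $k!\ge(k/e)^k$, we get
$$\frac1{k!}\Big\|\sum_\iota\iota_*\bar v_J\Big\|_1\le\Big(\frac ek\Big)^kN^j(Nk)^{(k-j)/2}\,2^k\|v_J\|_J=(2e)^k\Big(\frac Nk\Big)^{(k+j)/2}\|v_J\|_J .$$
Now sum over $J$ and take the infimum over decompositions. ∎

### 2.3. Bounded tensors on samples from $p$.

In this subsection $D_1,D_2,\dots$ are independent, and each is the empirical distribution of $s$ samples from $p$, minus $p$.

We use Pinelis's form of Rosenthal's inequality [16, Theorem 4.1]. For independent mean-zero vectors $\zeta_a$ in a separable Hilbert space $\mathcal H$ and $r\ge2$,
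$$\Big\|\sum_a\zeta_a\Big\|_{L^r}\le C\Big(\sqrt r\,\Big(\sum_a\mathbb E|\zeta_a|^2\Big)^{1/2}+r\,\big\|\max_a|\zeta_a|\big\|_{L^r}\Big),$$
with $C$ universal. Bound the $r$th power of the maximum by a sum. For every bounded $\Gamma:\Omega\to\mathcal H$, this gives
$$\|\Gamma(D_1)\|_{L^r}\le C_0\Big(\sqrt{r/s}\;\|\Gamma\|_{L^2(p)}+(r/s)\,s^{1/r}\,\|\Gamma\|_{L^r(p)}\Big)\tag{5}$$
with a universal $C_0\ge1$.

**Lemma 9.** *Let $T$ be an $m$-bounded tensor of order $k$. Let $K=s/m\ge1$, $r\ge2$ and $\rho=\max\{\sqrt{r/K},\,r/K\}$. For $|J|=j$, let $Y(x_J)$ be the value of $T$ with arguments $e_{x_i}$ for $i\in J$ and $D_i$ for $i\notin J$. Then, with $C_1=3C_0$,*
$$\mathbb E|Y(x_J)|^r\le\frac{\sigma_J(x_J)^2}{m^{k+j}}\Big(m^j(C_1\rho)^{k-j}\Big)^r .$$

*Proof.* For bounded $G:\Omega^b\to\mathcal H$ and $I\subseteq[b]$, write
$$[G]_I=\Big(\mathbb E_{x_I}\big(\mathbb E_{x_{[b]\setminus I}}|G(x)|^2\big)^{r/2}\Big)^{1/r},$$
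with all coordinates drawn from $p$. We first show, by induction on $b$, that for every $\mathcal H$,
$$\|G(D_1,\dots,D_b)\|_{L^r}\le C_0^b\sum_{I\subseteq[b]}(r/s)^{(b+|I|)/2}s^{|I|/r}[G]_I .\tag{6}$$

The case $b=0$ is trivial. For the step, condition on $D_1,\dots,D_{b-1}$, apply (5) to $\Gamma(x)=G(D_1,\dots,D_{b-1},e_x)$, and take the $L^r$ norm over the conditioned variables.

For the first term of (5), apply the inductive hypothesis with the Hilbert space $L^2(p;\mathcal H)$. This gives the terms of (6) with $b\notin I$. For the second term, exchange the two $L^r$ integrals, apply the hypothesis to $G(\cdot,x)$ for each $x$, and use the triangle inequality in $L^r(p)$. This gives the terms with $b\in I$, and proves (6).

Now take $G=T(x_J,\cdot)$ and $b=k-j$. For $I\subseteq[k]\setminus J$ with $|I|=i$, condition (1) gives
$$[G]_I^r=\mathbb E_{x_I}\sigma_{I\cup J}^r\le m^{(k+j+i)(r-2)/2}\,\sigma_J(x_J)^2 .$$
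Substituting into (6) and summing by the binomial theorem,
$$\|Y(x_J)\|_{L^r}\le m^j\Big(\frac{\sigma_J(x_J)^2}{m^{k+j}}\Big)^{1/r}\Big[C_0\sqrt{r/K}\,\big(1+\sqrt{r/K}\,K^{1/r}\big)\Big]^{k-j}.$$
If $r\le K$, then $\sqrt{r/K}\,K^{1/r}=(r/K)^{1/2-1/r}r^{1/r}\le2$. If $r>K$, then $K^{1/r}\le r^{1/r}\le2$. In both cases the bracket is at most $3C_0\rho$. ∎

## 3. A nearly instance-optimal testing algorithm.

### 3.1. The tester.

Our tester is the one displayed in Section 1, run on the tensors supplied by Lemma 7. It can also be run on tensors found by hand. One then only has to check (1), and that $\max_kT_k(q-p,\dots,q-p)\ge1$ on $\mathcal Q$.

**Example 4.** Let $S$ be a finite set of symbols, with $W=\sum_{x\in S}p(x)^{2/3}$ and $p_*=\min_{x\in S}p(x)>0$. Suppose every alternative has $\sum_{x\in S}|q(x)-p(x)|\ge\epsilon$. Take
$$T(x,y)=W\epsilon^{-2}p(x)^{-2/3}\,\mathbf 1[x=y\in S].$$
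Cauchy–Schwarz gives $T(q-p,q-p)\ge1$. For $J=\emptyset$ and $J=\{1,2\}$, condition (1) reads
$$m\ge\frac{\|p_S\|_{2/3}}{\epsilon^2}\qquad\text{and}\qquad m\ge\frac{\|p_S\|_{2/3}^{1/3}}{p_*^{1/3}\,\epsilon}.$$
These imply the condition for $|J|=1$, because $W\ge p_*^{2/3}$. Up to constants, they are the two requirements of [19, Lemma 10], where they arise from a five-term variance calculation.

### 3.2. Analysis of the tester.

Assume $R<\infty$. The main step is to show that each list $\mathcal V_i$ is unlikely to lose much of any fixed linear functional of $q-p$, however heavy its tails.

**Lemma 10.** *Let the samples come from $q\in\mathcal Q$, and let $g:\Omega\to\mathbb R$ be bounded, with $\langle g,q-p\rangle=1$. Put $Z=\sup_{v\in\mathcal V_i}|\langle g,v\rangle|$. Then $\Pr[Z\le\theta]\le6\theta^{1/4}$ for all $\theta>0$, and $\mathbb EZ^{-1/8}\le2\sqrt6$.*

*Proof.* We may assume $\theta\le1/16$. Let $H=\{x:|g(x)|>s\sqrt\theta\}$ and $\beta=\sum_{x\in H}\mu(x)|g(x)|$.

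*Case 1: $\beta\ge\theta^{3/4}$.* For $x\in H$, we have $w_i(x)|g(x)|>\theta$ whenever $\xi_{i,x}<\mu(x)|g(x)|/\theta$. By independence,
$$\Pr[Z\le\theta]\le e^{-\beta/\theta}\le\theta/\beta\le\theta^{1/4}.$$

*Case 2: $\beta<\theta^{3/4}$.* Since $q\le\mu$, the batch $X_1,\dots,X_s$ meets $H$ with probability at most $s\,q(H)\le\beta/\sqrt\theta\le\theta^{1/4}$. When it does not, $\langle g,D_i\rangle$ equals
$$V=\frac1s\sum_{a=1}^sg(X_a)\mathbf 1[X_a\notin H]-\langle g,p\rangle .$$
We have $\mathbb EV\ge1-\beta\ge7/8$. Let $\nu^2$ be the variance of $V$. Chebyshev's inequality gives $\Pr[|V|\le\theta]\le4\nu^2$.

If $\nu>0$, there is a second bound. The variable $V-\mathbb EV$ is a sum of independent centered terms, each at most $2\sqrt\theta$ in absolute value. Their third absolute moments therefore sum to at most $2\sqrt\theta\,\nu^2$. The Berry–Esseen theorem, whose constant is less than $1$ [18], gives
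$$\Pr[|V|\le\theta]\le\frac{2\theta}{\sqrt{2\pi}\,\nu}+\frac{4\sqrt\theta}{\nu}\le\frac{5\sqrt\theta}{\nu}.$$
The smaller of the two bounds is at most $(4\nu^2)^{1/3}(5\sqrt\theta/\nu)^{2/3}=(100\theta)^{1/3}\le5\theta^{1/4}$. Adding the probability of meeting $H$ proves the tail bound.

Finally, $\mathbb EZ^{-1/8}\le\int_0^\infty\min\{1,6y^{-2}\}\,dy=2\sqrt6$. ∎

Next we bound what the imagined observations can do under the null. Each of them enlarges the supremum, but also gains a power of $K=s/m$. Balancing the two effects produces $\Lambda$.

**Lemma 11.** *Let the samples come from $p$, let $T_k$ be $m$-bounded, and let $K=s/m\ge A\Lambda$ with $A\ge1$. Then $\mathbb EU_k\le(4eC_1/\sqrt A)^k$.*

*Proof.* In the notation of Lemma 9, $U_k=\max_JU_{k,J}$, where
$$U_{k,J}=\sup_{x_J}|Y(x_J)|\prod_{i\in J}w_i(x_i).$$
For $r\ge2$ and $0<a\le1$, we have $\mathbb E\min\{1,a/\xi\}^r\le\mathbb E\min\{1,a/\xi\}^2=2a-a^2$. So $\mathbb E(sw_i(x))^r\le\min\{1,2s\mu(x)\}$. Bound the supremum of $r$th powers by their sum, and apply Lemma 9:
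$$\mathbb EU_{k,J}^r\le\Big(K^{-j}(C_1\rho)^{k-j}\Big)^r\sum_{x_J}\frac{\sigma_J(x_J)^2}{m^{k+j}}\prod_{i\in J}\min\{1,2s\mu(x_i)\}.$$

By (1), each summand is at most $1$, so the sum is at most $d^j$. If $B<\infty$, then $\mu\le Bp$, and $\mathbb E_{x_J}\sigma_J^2=\sigma_\emptyset^2\le m^k$, so the sum is also at most $(2BK)^j$. In all cases it is at most $(2RK)^j$. With $\eta=j/k$, and using $r\ge2$, we obtain
$$(\mathbb EU_{k,J})^{1/k}\le(2R)^{\eta/r}\,K^{-\eta/2}\,(C_1\rho)^{1-\eta}.$$

Let $L=\ln(16R)>e$, so that $\Lambda=L/\ln L\ge\max\{2,\sqrt L\}$. Choose $r=2+\eta L$, and put $y=\eta\ln L$. Then
$$(2R)^{\eta/r}\le e,\qquad K^{-\eta/2}\le A^{-\eta/2}e^{-y/4},\qquad \frac rK\le\frac{1+y}A .$$
The last inequality gives $\rho\le(1+y)/\sqrt A$. Since $(1+y)e^{-y/4}\le2$ for $y\ge0$, we get $(\mathbb EU_{k,J})^{1/k}\le2eC_1/\sqrt A$. Summing over the $2^k$ sets $J$ finishes the proof. ∎

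From now on, fix $A=(24eC_1/\tau)^2$.

**Proposition 12.** *Let $1\le\ell\le n$, let each $T_k$ be $(n/k)$-bounded, and let $N\ge2A\Lambda n$. Under $p$, the tester rejects with probability at most $5^{-\ell}$. Under any $q\in\mathcal Q$ with $\max_kT_k(q-p,\dots,q-p)\ge1$, it accepts with probability at most $4^{-\ell}$.*

*Proof.* For each $k\le n$ we have $s=\lfloor N/k\rfloor\ge A\Lambda n/k$. Under $p$, Lemma 11 and Markov's inequality give $\Pr[U_k\ge\tau^k]\le6^{-k}$. The first claim follows from $\sum_{k\ge\ell}6^{-k}\le5^{-\ell}$.

Now let the samples come from $q$. Put $\Delta=q-p$, and fix $k$ with $T_k(\Delta,\dots,\Delta)\ge1$. We choose $v_i\in\mathcal V_i$ one at a time, and track
$$S_i=T_k(v_1,\dots,v_i,\Delta,\dots,\Delta),\qquad S_0\ge1 .$$
Given $v_1,\dots,v_{i-1}$ with $S_{i-1}\ne0$, define
$$g(x)=T_k(v_1,\dots,v_{i-1},e_x,\Delta,\dots,\Delta)/S_{i-1}.$$
This function is bounded, is independent of $\mathcal V_i$, and satisfies $\langle g,\Delta\rangle=1$.

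Let $v_i$ be the first member of $\mathcal V_i$, in a fixed order, for which $|\langle g,v_i\rangle|$ is at least $9/10$ of its supremum. Then $S_i/S_{i-1}=\langle g,v_i\rangle$. By Lemma 10, $S_i\neq0$ almost surely, and
$$\mathbb E\big[\,|S_i/S_{i-1}|^{-1/8}\;\big|\;\mathcal V_1,\dots,\mathcal V_{i-1}\big]\le(10/9)^{1/8}\cdot2\sqrt6<5 .$$
Hence $\mathbb E|S_k|^{-1/8}\le5^k$. Since $U_k\ge|S_k|$, Markov's inequality gives $\Pr[U_k<\tau^k]\le(5\tau^{1/8})^k=4^{-k}\le4^{-\ell}$. ∎

*Proof of the upper bound in Theorem 3.* Let $\ell=\lceil\ln(1/\delta)\rceil\ge2$, and assume $M=M_\delta$ is finite. The constraints of Definition 2 are vacuous for $n<\ell$, so $n=M+1$ satisfies $\ell\le n\le2M$.

Apply Lemma 7 to the set of all priors. Its conclusion for point masses says that every $q\in\mathcal Q$ meets the hypothesis of Proposition 12. The tester then has error at most $4^{-\ell}\le\delta$, and uses at most $\lceil4A\Lambda M\rceil$ samples. Finally, $\ln(1/\delta)\le2M$. ∎

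*Proof of Corollary 6.* Take $c=1/(2A)$. If $n=0$, the claims are trivial for large $C$, so assume $n\ge1$.

Suppose (a) fails, and apply Lemma 7 with $\ell=1$ and $\mathcal C=\{\pi':\pi'\le2\pi\}$. The set of $q$ with $\max_kT_k(q-p,\dots,q-p)<1$ has $\pi$-mass below $1/2$, since otherwise conditioning on it would give a member of $\mathcal C$ that violates the lemma. By Proposition 12, the tester rejects the mixture with probability at least $3/8$, and rejects $p$ with probability at most $1/5$. This contradicts the bound on total variation.

For (b), the group preserves the norms. Averaging $\pi'$ over the group therefore preserves the constraints, and the average is $\pi$.

Under the last hypothesis, $u_k=\Pi^{\otimes k}\,\mathbb E_\pi q^{\otimes k}=0$ for $1\le k<j$. Let $z=2e\sqrt{N'/n}$. If $z\le1/2$, then (3), (4) and Lemma 8 bound the total variation by $\frac12\sum_{k\ge j}z^k\le z^j$. Otherwise it is at most $1\le(2z)^j$. The claim follows because $n\ge cN/(2\Lambda)$. ∎

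## 4. Lower bounds.

If every moment of a prior were small, Lemma 8 would give a lower bound directly. Definition 2, however, says nothing about orders below $\ln(1/\delta)$. We handle these by extrapolation. The acceptance probability of a tester on $q_t$, averaged over the prior, is close to a low-degree polynomial in $t$. Such a polynomial cannot be near $1$ at $t=0$ and tiny throughout $[1/2,1]$. Theorem 5 provides a tester that would force this behavior.

We use the following amplification bound. For $\delta\le1/3$, the majority of an odd number $b$ of independent runs of a tester with error $\delta$ has error at most $(4\delta(1-\delta))^{b/2}\le\delta^{b/20}$. Thus
$$n^*_{\gamma}\le201\,n^*_\delta\qquad\text{whenever }\gamma\ge\delta^{10}.\tag{7}$$

*Proof of Theorem 5.* Assume $n^*_\delta(p,\mathcal Q)<\infty$, and fix a prior $\pi$. For integers $a,b\ge0$, let
$$P=p^{\otimes(a+b)},\qquad Q=\mathbb E_\pi\big[q^{\otimes a}\otimes q_t^{\otimes b}\big],\qquad F(a,b)=\sum_z\sqrt{P(z)Q(z)} .$$
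When $Q(z)>0$, let $\bar q^z$ be the posterior mean of $q$ given the data $z$. Write $H^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Appending one more sample of either kind gives
$$F(a,b)-F(a+1,b)=\sum_z\sqrt{P(z)Q(z)}\;H^2(p,\bar q^z),$$
$$F(a,b)-F(a,b+1)=\sum_z\sqrt{P(z)Q(z)}\;H^2\big(p,\,p+t(\bar q^z-p)\big).$$
In particular, $F$ is nonincreasing in both arguments. For distinct $x,y\ge0$,
$$\big|\sqrt{x+t(y-x)}-\sqrt x\big|=\frac{t\,|y-x|}{\sqrt{x+t(y-x)}+\sqrt x}\ge\frac t2\,\big|\sqrt y-\sqrt x\big| .$$
So the second decrement is at least $t^2/4$ times the first.

Let $\Phi(\alpha,\beta)=\mathbb EF(\mathrm{Poi}(\alpha),\mathrm{Poi}(\beta))$, with independent Poisson arguments. This function is smooth, and its partial derivatives are minus the expected decrements. Hence $\partial_\beta\Phi\le(t^2/4)\,\partial_\alpha\Phi$. It follows that $\Phi(\lambda-x,4x/t^2)$ is nonincreasing in $x\in[0,\lambda]$, and so
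$$\Phi(0,4\lambda/t^2)\le\Phi(\lambda,0).$$

Let $\gamma=\delta^2/64\ge\delta^{10}$, $n=n^*_\gamma(p,\mathcal Q)$ and $\lambda=2n+2\ln(4/\delta)$. Split the sum defining $F(n,0)$ according to the output of a tester with error $\gamma$. Cauchy–Schwarz then gives $F(n,0)\le2\sqrt\gamma=\delta/4$. Also $\Pr[\mathrm{Poi}(\lambda)<n]\le2^ne^{-\lambda/2}\le\delta/4$. Therefore $\Phi(\lambda,0)\le\delta/2$.

For $N=\lceil8\lambda/t^2\rceil$, Markov's inequality gives $\Pr[\mathrm{Poi}(4\lambda/t^2)\le N]\ge1/2$. Thus $F(0,N)\le2\Phi(0,4\lambda/t^2)\le\delta$. Consequently, for every prior,
$$\sum_z\min\big\{p^{\otimes N}(z),\ \mathbb E_\pi q_t^{\otimes N}(z)\big\}\le\delta .$$
The left side is the least sum of the two error probabilities against that prior. Testers form the compact convex set $[0,1]^{\Omega^N}$, on which these errors are continuous and affine. By the minimax theorem, a single tester has error $\delta$ against all of $\mathcal Q_t$. By (7), $N$ is as small as claimed. ∎

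The following proposition is the lower bound of Theorem 3.

**Proposition 13.** $M_\delta(p,\mathcal Q)=O\big(n^*_\delta(p,\mathcal Q)+\ln(1/\delta)\big)$, *with a universal implied constant.*

*Proof.* Assume $n^*_\delta<\infty$. Let $\ell=\lceil\ln(1/\delta)\rceil$ and $\gamma=100^{-\ell}\ge\delta^{10}$. Put $t_i=(\ell+i)/(2\ell)$ for $i=1,\dots,\ell$.

By Theorem 5 and (7), each class $\mathcal Q_{t_i}$ has a tester with error $\gamma$ that uses $N=O(n^*_\delta+\ln(1/\delta))$ samples. Run all $\ell$ testers on the same samples, and accept if they all accept.

Suppose a prior $\pi$ is feasible in Definition 2 for some $n\ge(200e)^2N$. Let $G(t)$ be the probability that the combined tester accepts under $\mathbb E_\pi q_t^{\otimes N}$. Then
$$G(0)\ge1-\ell\gamma\ge0.99,\qquad 0\le G(t_i)\le\gamma .$$

By (4), $G(t)=\sum_{k=0}^Na_kt^k$, with $|a_k|\le\|\Xi_k\|_1$ for $k\ge1$. For $\ell\le k\le N$, Lemma 8 and (3) give
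$$|a_k|\le(2e)^k(N/n)^{k/2}\le100^{-k}.$$
So the polynomial $G_0(t)=\sum_{k<\ell}a_kt^k$ satisfies $G_0(0)=G(0)$ and $|G_0(t_i)|\le3\gamma$. Its degree is less than $\ell$, and Lagrange interpolation yields
$$G(0)\le3\gamma\sum_{i=1}^\ell\prod_{j\ne i}\frac{\ell+j}{|j-i|}\le3\gamma\sum_{i=1}^\ell\frac{(2\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}=3\gamma\,\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le\Big(\frac{4e}{100}\Big)^\ell .$$
This contradicts $G(0)\ge0.99$. Hence $M_\delta<(200e)^2N$. ∎

It remains to show that $\Lambda$ is needed. We use a rare observation that makes all the other observations informative. Moments of order $k$ pay for its rarity only once, while they gain from each of the other $k-1$ coordinates.

*Proof of Theorem 4.* The domain consists of *equations* $(a,b)\in\mathbb F_2^h\times\mathbb F_2$ and *keys* $y\in\mathbb F_2^h$. Under $p$, a sample is a uniform key with probability $1/h$, and a uniform equation otherwise. For each $z\in\mathbb F_2^h$ there is an alternative $q_z$. Under $q_z$, a sample is the key $z$ with probability $1/h$, and otherwise it is $(a,a\cdot z)$ with $a$ uniform. Thus $d=3\cdot2^h$ and $B=2^h$.

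Take $z$ uniform and $n\le h/10$. The types of the samples and the vectors $a$ have the same law under both hypotheses. If no key appears and the vectors $a$ are linearly independent, then the bits $b$ are independent and uniform under both. The total variation distance is therefore at most $n/h+2^{n-h}<1/3$. Hence $n^*_{1/3}>h/10$.

Let $\chi_y(a,b)=(-1)^{a\cdot y+b}$ on equations, and $\chi_y=0$ on keys. Then $\langle\chi_y,q_z-p\rangle=(1-1/h)\mathbf 1[y=z]$.

Put $k=\lfloor\log_2h\rfloor+1\ge2$. Define $T(x)=\prod_{i=2}^k\chi_{x_1}(x_i)$ if $x_1$ is a key, and $T(x)=0$ otherwise. Then $|T|\le1$, and for every $z$,
$$T(q_z-p,\dots,q_z-p)=\frac{1-2^{-h}}h\Big(1-\frac1h\Big)^{k-1}\ge\frac{2^{-k}}h .$$
So every prior has $\|u_k\|_1\ge2^{-k}/h$, and (2) gives $\|u_k\|_{(16)}\ge2^k/h>1$. Thus $n=16k$ is infeasible in Definition 2, and $M_{1/3}<16k$. ∎

## References

[1] P. Abdalla, G. Paouris, and R. Vershynin, *On the geometry of Gaussian mean shift detection*, arXiv:2611.14264.

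[2] E. Blais, C. L. Canonne, and T. Gur, *Distribution testing lower bounds via reductions from communication complexity*, ACM Trans. Comput. Theory, 11 (2019).

[3] M. Bun, R. Desai, and R. Ferreira Pinto Jr., *Testing distributions against bounded distinguishers*, arXiv:2607.15645.

[4] J. Chhor and A. Carpentier, *Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials*, Math. Stat. Learn., 5 (2022).

[5] T. Dang, W. McKelvie, P. Valiant, and H. Wang, *Improving Pearson's chi-squared test: hypothesis testing of distributions – optimally*, preprint, 2023.

[6] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, *Sample-optimal identity testing with high probability*, in ICALP, 2018.

[7] N. Duffield, C. Lund, and M. Thorup, *Priority sampling for estimation of arbitrary subset sums*, J. ACM, 54 (2007).

[8] K. Frankston, J. Kahn, B. Narayanan, and J. Park, *Thresholds versus fractional expectation-thresholds*, Ann. of Math., 194 (2021).

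[9] E. Giné, R. Latała, and J. Zinn, *Exponential and moment inequalities for U-statistics*, in High Dimensional Probability II, Birkhäuser, 2000.

[10] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[11] J. H. Kim and V. H. Vu, *Concentration of multivariate polynomials and its applications*, Combinatorica, 20 (2000).

[12] D. Kunisky, A. S. Wein, and A. S. Bandeira, *Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio*, arXiv:1907.11636.

[13] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[14] A. Makur and Y. Polyanskiy, *Comparison of channels: criteria for domination by a symmetric channel*, IEEE Trans. Inform. Theory, 64 (2018).

[15] J. Park and H. T. Pham, *A proof of the Kahn–Kalai conjecture*, J. Amer. Math. Soc., 37 (2024).

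[16] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994), pp. 1679–1706.

[17] M. Rzeszut and M. Wojciechowski, *Johnson–Schechtman disjointification for U-statistics with applications to interpolation theory and biparameter martingale inequalities*, preprint.

[18] I. G. Shevtsova, *An improvement of convergence rate estimates in the Lyapunov theorem*, Dokl. Math., 82 (2010).

[19] G. Valiant and P. Valiant, *An automatic inequality prover and instance optimal identity testing*, SIAM J. Comput., 46 (2017), pp. 429–455.

[20] X. Zhang, *Tilt and hide: instance-optimal identity testing at every distance and confidence level*, arXiv:2612.38951.

[21] *Adaptive minimax detection of heterogeneous Gaussian blocks*, arXiv:2612.47594.
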